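# The marginal problem for Archimedean sets of desirable gamble sets: how many infinitesimals does a joint need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sets of desirable gamble sets; Marginal problem; Archimedeanity; Lexicographic probability

**Abstract.** Dąbrowska, Van Camp and Quaeghebeur proved that, on finite spaces and under the running intersection property, pairwise compatible sets of desirable gamble sets (SoDGSes) with a finite representation have a coherent joint. We show that every such joint can be far from Archimedean, even if all the marginals are Archimedean. We measure this by the joint's *height*, the number of orders of magnitude that it must distinguish. For $m$ such marginals on a chain, at most $b$ of them non-binary, the height needed in the worst case is exactly $\min\{m,b+1\}$. Under the running intersection property in general, three marginals can force a height that is linear in the size of their possibility spaces, and this order is optimal. We also characterise the models for the shared variables that guarantee an Archimedean joint for two Archimedean marginals. For a model given by one compact convex set of positive mass functions, the condition is that all its extreme points are exposed.

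## 1. Introduction

Suppose that one expert reports her choices between gambles on $(X_1,X_2)$, another reports his choices between gambles on $(X_2,X_3)$, and they agree about $X_2$. Both derive their choices from sets of ordinary, real-valued probabilities. Is there a joint model of the same kind that reproduces both reports? If not, how far beyond real-valued probabilities must we go?

For probability mass functions, pairwise agreement yields a joint whenever the domains satisfy the running intersection property (RIP) [1]. Miranda and Zaffalon [2] proved this for sets of desirable gambles; see also [3]. Our starting point is the theorem of Dąbrowska et al. [4, Theorem 7], which does so for sets of desirable gamble sets (SoDGSes) with a finite representation.

The motivating examples in [4] come from maximality and E-admissibility. These rules are unified by the *Archimedean* SoDGSes of De Bock [5] and De Cooman [6], so it is natural to hope that Archimedean marginals have an Archimedean joint. We show that the theorem cannot be improved in this way, and we quantify the failure. The *height* of a model counts desirable gambles each of which is infinitely more valuable than the next. Archimedean models have height one, and a lexicographic probability with $h$ levels has height at most $h$. For pairwise compatible Archimedean marginals with a finite representation, we prove the following.

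- On a chain of four-valued variables, $m$ marginals with representations of at most two elements can force height $m$ in every compatible joint (Theorem 2). Every coherent model that merely includes them has height at least $m/2$.
- This is sharp. On any chain with at most $b$ non-binary marginals, height $\min\{m,b+1\}$ suffices (Theorem 3). So the growth does not occur for chains of sets of desirable gambles.
- For general index sets satisfying RIP, three marginals can force a height that is linear in the size of their possibility spaces (Theorem 4). This order is optimal (Proposition 2).

We then show, without assuming a finite representation, that a model for the shared variables of two marginals guarantees an Archimedean joint exactly when it has a certain uniqueness property (Theorem 5).

Our constructions start from a known fact: pairwise comparisons cannot detect the removal of a non-exposed point from a set of probabilities [7]. Binary preferences given by non-closed sets of probabilities are studied in [8,9]. They are evenly convex, and even convexity is known not to survive projection [10]. Lexicographic probabilities are treated in [11,12]. The repeated separation in Proposition 2 is the idea behind facial reduction [13], and height is analogous to singularity degree in conic programming [14]. We know of no earlier bounds of this kind for the marginal problem.

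Section 2 recalls SoDGSes, and Section 3 introduces our tools. Section 4 contains the bounds on height, and Section 5 the conditions for an Archimedean joint.

## 2. Sets of desirable gamble sets

### 2.1. Preliminaries

Consider finitely many variables $X_k$, $k\in N$, each with a finite possibility space of at least two elements. For $S\subseteq N$, the tuple $X_S$ takes values in $\mathcal X_S$. We write $\mathcal L(\mathcal X_S)$ for the space of *gambles*, or real functions, on $\mathcal X_S$, and regard it as a subspace of $\mathcal L(\mathcal X_N)$. The non-negative non-zero gambles form $\mathcal L_{>0}$, and $\operatorname{posi}$ denotes the set of positive linear combinations. A set of desirable gambles $D$ is *coherent* if $0\notin D$ and $\mathcal L_{>0}\subseteq D=\operatorname{posi}(D)$.

A *gamble set* is a finite set of gambles, and an SoDGS is a collection of gamble sets. Let $K_D:=\{F: F\cap D\neq\emptyset\}$. By [15, Theorem 9], which may serve as a definition here, an SoDGS $K$ is *coherent* exactly when $K=\bigcap_{D\in\mathcal D}K_D$ for a non-empty family $\mathcal D$ of coherent sets of desirable gambles. Such a family is a *representation* of $K$. We call $K$ *binary* if it has a representation with one element. The minimal elements of a finite representation form an antichain that represents the same SoDGS.

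The next lemma isolates an argument used repeatedly in [4].

**Lemma 1.** *If $K_{D_1}\cap\dots\cap K_{D_k}\subseteq K_D$, then $D_j\subseteq D$ for some $j$.*

**Proof.** Otherwise choose $f_j\in D_j\setminus D$ for each $j$. Then $\{f_1,\dots,f_k\}$ belongs to every $K_{D_j}$ but not to $K_D$. □

### 2.2. Marginalisation and compatibility

Let $\operatorname{marg}_S D:=D\cap\mathcal L(\mathcal X_S)$, and let $\operatorname{Marg}_S K$ consist of the gamble sets in $K$ that are included in $\mathcal L(\mathcal X_S)$. Marginalising the members of a representation of $K$ gives a representation of $\operatorname{Marg}_S K$.

Consider index sets $S_1,\dots,S_m$ with union $N$, and coherent SoDGSes $K_\ell$ on $\mathcal X_{S_\ell}$. They are *pairwise compatible* if any two have the same marginal on their shared variables. A *compatible joint* is a coherent $K$ with $\operatorname{Marg}_{S_\ell}K=K_\ell$ for all $\ell$. We use the same terms for sets of desirable gambles.

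The index sets satisfy RIP if for each $\ell\ge2$ there is an $\ell^\star<\ell$ with
$$S_\ell\cap\bigcup_{i<\ell}S_i=S_\ell\cap S_{\ell^\star}.$$
The edges $\{\ell,\ell^\star\}$ then form a tree, the *join tree*, in which the indices containing any given variable are connected. The index sets form a *chain* if $S_i\cap S_j=\emptyset$ whenever $|i-j|>1$. Chains satisfy RIP.

**Theorem 1** ([2, Theorem 2], [4, Theorem 7]). *Under RIP, pairwise compatible coherent sets of desirable gambles have a compatible joint. So do pairwise compatible coherent SoDGSes with a finite representation.*

**Lemma 2** ([4, Lemma 2]). *If $D$ and $D_S\subseteq\mathcal L(\mathcal X_S)$ are coherent and $\operatorname{marg}_SD\subseteq D_S$, then $\operatorname{posi}(D\cup D_S)$ is coherent and has $S$-marginal $D_S$.*

We also use the classical construction for probability mass functions (pmfs). Under RIP, pmfs $q_\ell$ that agree along the edges of the join tree are the marginals of
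$$q_1(x_{S_1})\prod_{\ell\ge2}\frac{q_\ell(x_{S_\ell})}{q_\ell(x_{S_\ell\cap S_{\ell^\star}})},\qquad 0/0:=0.$$
We call this *gluing*. A pmf is *positive* if all its values are, and gluing positive pmfs gives a positive pmf.

## 3. Archimedeanity and height

### 3.1. Archimedean sets of desirable gamble sets

For a non-empty set $M$ of positive pmfs, let
$$D_M:=\{f: E_p(f)>0\text{ for all }p\in M\},\qquad K(M):=K_{D_M}.$$
The binary SoDGS $K(M)$ is the *maximality model* of $M$, as in [4, Example 1]. Its $S$-marginal is $K(\operatorname{marg}_SM)$, where pmfs are marginalised one by one. We say that $M$ *misses* $F$ if $F\notin K(M)$. We write $p$ for $\{p\}$, and $M\otimes M'$ for the set of products $p\otimes p'$ with $p\in M$ and $p'\in M'$. A *credal set* is a non-empty compact convex set of positive pmfs.

**Definition 1** (Archimedeanity). An SoDGS $K$ is *Archimedean* if $K=\bigcap_{M\in\mathcal P}K(M)$ for a non-empty family $\mathcal P$ of credal sets. We then say that $\mathcal P$ *generates* $K$.

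This is the representation by lower previsions of [5,6]. Positivity ensures that all of $\mathcal L_{>0}$ is desirable. Every maximality model $K(M)$ is Archimedean, since the polytopes with vertices in $M$ generate it. Hence so is every intersection of maximality models. Marginals of Archimedean SoDGSes are Archimedean too.

**Lemma 3.**

(i) *If $D_M\subseteq D_{M'}$, then $M'$ is included in the closed convex hull of $M$.*

(ii) *If a finite antichain $\mathcal D$ represents an Archimedean $K$, then every $D\in\mathcal D$ equals $D_M$ for some non-empty convex set $M$ of positive pmfs.*

**Proof.** For (i), a pmf outside the closed convex hull gives negative expectation to some gamble in $D_M$, by strict separation.

For (ii), let $M$ be the convex set of positive pmfs $p$ with $D\subseteq D_p$. Consider any $f\notin D$. Let $F$ consist of $f$ and one gamble from $D'\setminus D$ for each other $D'\in\mathcal D$. Then $F\notin K$, so some credal set $W$ with $K\subseteq K(W)$ misses $F$. By Lemma 1, $D_W$ includes a member of $\mathcal D$, and this can only be $D$. So $W\subseteq M$, and $E_p(f)\le0$ for some $p\in M$. Taking $f=0$ shows that $M\ne\emptyset$, and letting $f$ vary shows that $D=D_M$. □

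### 3.2. Height

**Definition 2** (Height). For $f,g$ in a coherent $D$, write $f\gg g$ if $f-\lambda g\in D$ for all $\lambda\geq1$. The *height* of $D$ is the largest length $h$ of a sequence $f_1\gg\dots\gg f_h$ in $D$. The *height* of a coherent SoDGS is the least $h$ for which it has a representation whose members all have height at most $h$.

For pmfs $p_1,\dots,p_h$, not necessarily positive, let $\operatorname{Lex}(p_1,\dots,p_h)$ be the convex cone of gambles $f$ for which $(E_{p_1}(f),\dots,E_{p_h}(f))$ is non-zero and has a positive first non-zero entry.

**Lemma 4.** *A coherent $D\subseteq\operatorname{Lex}(p_1,\dots,p_h)$ has height at most $h$.*

**Proof.** If $f\gg g$, the first non-zero entry for $f$ comes strictly before that for $g$. Otherwise $f-\lambda g$ would lie outside the cone for large $\lambda$. □

So a lower bound on height is a lower bound on the number of lexicographic levels. Archimedean SoDGSes have height one. If we allowed pmfs with zeros and added $\mathcal L_{>0}$ to $D_M$, as in [4], the height would still be at most two: use the uniform pmf as a second level.

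### 3.3. Non-exposed points

A point $e$ of a credal set $M$ is *exposed* if some gamble has expectation zero under $e$ and positive expectation on $M\setminus\{e\}$. Using the Euclidean norm, let
$$\delta_e(p):=\tfrac14\|p-e\|^2\in[0,\tfrac12)\qquad\text{for }p\in M.$$

**Lemma 5.** *Consider an extreme point $e$ of a credal set $M$.*

(i) *If $e$ is not exposed, every affine function that is positive on $M\setminus\{e\}$ is positive on $M$.*

(ii) *For every $\lambda\ge1$ there is a gamble $k$ with $E_e(k)<1$ and $E_p(k)>\lambda\delta_e(p)$ for all $p\in M$.*

**Proof.** A counterexample to (i) would have $e$ as its unique minimiser, so $e$ would be exposed.

For (ii), let $G$ be the convex hull of $\{(p,\lambda\delta_e(p)):p\in M\}$, which is compact. Since $e$ is extreme, $(e,0)$ is the only point of $G$ above $e$. Strictly separating $(e,1)$ from $G$ gives a gamble $g$ and reals $\alpha,\mu$ with
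$$E_p(g)+\mu s<\alpha<E_e(g)+\mu\qquad\text{for all }(p,s)\in G.$$
The point $(e,0)$ shows that $\mu>0$. Take $k:=(\alpha-g)/\mu$. □

**Running example 1.** Identify a point $(x,y)$ of the plane with the vector
$$\left(\tfrac13+\tfrac{x}{100},\ \tfrac13+\tfrac{y}{100},\ \tfrac13-\tfrac{x+y}{100}\right).$$
Gambles on $\{1,2,3\}$ then correspond, through their expectations, to affine functions of $(x,y)$. Let
$$\gamma(t):=(t,t^2),\quad e:=\gamma(0),\quad e':=\gamma(1),\quad c:=(-1,0),\quad c':=(2,3).$$
The convex hull $M_\circ$ of $\gamma([0,1])\cup\{c,c'\}$ is a credal set. The supporting lines $y=0$ and $y=2x-1$ meet it in the segments $[c,e]$ and $[e',c']$, so $e$ and $e'$ are extreme.

Both segments continue the parabola along its tangent. An affine function that is minimised over $M_\circ$ at $e$ or $e'$ is therefore constant on the corresponding segment. So neither point is exposed.

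## 4. The marginal problem

Given a variable $U$ with a distinguished value $u$, and $r\in(0,1)$, let $\beta_r$ be the pmf that gives mass $r$ to $u$ and spreads the rest evenly. Let $w_r:=\mathbb I_{\{u\}}-r$, where $\mathbb I$ denotes an indicator.

### 4.1. Two marginals

We begin with the simplest obstruction. Let $T=S_1\cap S_2$ be strictly included in both $S_1$ and $S_2$, and regard $U_i:=X_{S_i\setminus T}$ as a single variable.

**Proposition 1.** *If a credal set $M$ on $\mathcal X_T$ has a non-exposed extreme point $e$, then there are maximality models on $\mathcal X_{S_1}$ and $\mathcal X_{S_2}$, both with $T$-marginal $K(M)$, that have no Archimedean compatible joint.*

**Proof.** Let $\hat p:=p\otimes\beta_{1/2+\delta_e(p)}$, and define
$$K_1:=K(\{\hat p:p\in M\}),\qquad K_2:=K(\{\hat p:p\in M\setminus\{e\}\}),$$
using $U_1$ and $U_2$, respectively. Both have $T$-marginal $K(M)$ by Lemma 5(i). Also $\{w_{1/2}(U_1)\}\notin K_1$ and $\{w_{1/2}(U_2)\}\in K_2$.

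An Archimedean compatible joint would therefore supply a pmf $q$ with $K_1\cup K_2\subseteq K(q)$ and $E_q(w_{1/2}(U_1))\le0$. By Lemma 3(i), each $S_i$-marginal of $q$ is a mixture of members of the compact set $\{\hat p:p\in M\}$. The inequality forces the $S_1$-marginal to be $\hat e$, so the $T$-marginal is $e$. Since $e$ is extreme, the $S_2$-marginal is $\hat e$ too. Then $E_q(w_{1/2}(U_2))=0$, contradicting $K_2\subseteq K(q)$. □

### 4.2. Chains

With non-binary marginals, this obstruction can be passed along a chain, gaining an order of magnitude at every step.

**Theorem 2.** *Let $m\ge2$, and let $Y_0,\dots,Y_m$ be four-valued variables. There are pairwise compatible Archimedean SoDGSes $K_\ell$ on $(Y_{\ell-1},Y_\ell)$, $1\le\ell\le m$, where $K_m$ is binary and the others have two-element representations, such that:*

(i) *every compatible joint has height at least $m$;*

(ii) *every coherent $D$ with $K_1\cup\dots\cup K_m\subseteq K_D$ has height at least $m/2$.*

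**Proof.** Let the variables take values in $\{0,1,2,3\}$, and use $M_\circ$, $e$ and $e'$ from Running example 1. For $z\in(0,1)$ and $p\in M_\circ$, let $\pi(z,p)$ give mass $1-z$ to $0$ and mass $zp(i)$ to $i\in\{1,2,3\}$. Define two sets of positive pmfs on $(Y_{\ell-1},Y_\ell)$:
$$
\begin{aligned}
R_\ell&:=\{\pi(z,p)\otimes\pi(z\delta_e(p),e): z\in(0,1),\ p\in M_\circ\setminus\{e\}\},\\
R'_\ell&:=\{\pi(z\delta_{e'}(p),e')\otimes\pi(z,p): z\in(0,1),\ p\in M_\circ\setminus\{e'\}\}.
\end{aligned}
$$
Let $K_\ell:=K(R_\ell)\cap K(R'_\ell)$ for $\ell<m$, and $K_m:=K(R_m)$.

We first check pairwise compatibility. Let $\Pi$ be the set of all $\pi(z,p)$. For fixed $z$, the map $p\mapsto\pi(z,p)$ is affine. So by Lemma 5(i), the $Y_{\ell-1}$-marginal of $K(R_\ell)$ and the $Y_\ell$-marginal of $K(R'_\ell)$ both equal $K(\Pi)$. Their other marginals include $K(\Pi)$, because they come from subsets of $\Pi$. Hence $K_\ell$ and $K_{\ell+1}$ both have $Y_\ell$-marginal $K(\Pi)$.

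Next, consider any coherent $D$ with $\bigcup_\ell K_\ell\subseteq K_D$. Call $\ell$ *forward* if $D_{R_\ell}\subseteq D$. By Lemma 1, $m$ is forward, and $D_{R'_\ell}\subseteq D$ whenever $\ell$ is not forward. For a gamble $k$ on $\{1,2,3\}$, let $k(Y_\ell)$ be the corresponding gamble on $Y_\ell$, with value zero when $Y_\ell=0$.

Fix a gamble $g$ with $E_e(g)>0>E_{e'}(g)$. Then $g(Y_\ell)\in D_{R_\ell}$ and $-g(Y_\ell)\in D_{R'_{\ell+1}}$. Since $0\notin D$, the successor of a forward index is forward. So the forward indices are $a+1,\dots,m$ for some $0\le a<m$.

Let $B_\ell$ be the indicator of the event $Y_\ell\neq0$. Consider $a<\ell<m$ and $\lambda\ge1$, and take $k$ from Lemma 5(ii). Under the members of $R_\ell$, the gamble $B_\ell-k(Y_\ell)$ has expectation
$$z\delta_e(p)\,(1-E_e(k))>0.$$
Under the members of $R_{\ell+1}$, the gamble $k(Y_\ell)-\lambda B_{\ell+1}$ has expectation
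$$z\,(E_p(k)-\lambda\delta_e(p))>0.$$
Both gambles belong to $D$, and so does their sum $B_\ell-\lambda B_{\ell+1}$. Hence
$$B_{a+1}\gg B_{a+2}\gg\dots\gg B_m.\tag{1}$$

For $1\le\ell<a$, apply Lemma 5(ii) to $e'$ instead. This gives $B_\ell-k(Y_\ell)\in D_{R'_{\ell+1}}$ and $k(Y_\ell)-\lambda B_{\ell-1}\in D_{R'_\ell}$, whence $B_{a-1}\gg\dots\gg B_0$ if $a\geq1$. So $D$ has height at least $\max\{a,m-a\}$, which proves (ii).

For (i), note that $-g(Y_0)$ belongs to $D_{R'_1}$. It does not belong to $D_{R_1}$, as we see by taking $p$ close to $e$. So $\{-g(Y_0)\}\notin K_1$, and every representation of a compatible joint has a member $D$ that does not contain $-g(Y_0)$. For this $D$ the index $1$ is forward, so (1) holds with $a=0$. □

Thus every compatible joint must entertain a preference order in which each of $m$ events is infinitely more likely than the next, although no marginal makes any such comparison. The following theorem shows that chains can force no more than this.

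**Theorem 3.** *Consider pairwise compatible Archimedean SoDGSes $K_1,\dots,K_m$ with a finite representation, whose index sets form a chain. If at most $b$ of them are non-binary, they have a compatible joint with a finite representation and height at most $h:=\min\{m,b+1\}$.*

**Proof.** Let $\mathcal D_\ell$ be a finite antichain representing $K_\ell$, with one element if $K_\ell$ is binary. Fix an index $o$ and a set $D_o\in\mathcal D_o$. For $\ell\ne o$, let $\ell^-$ be the neighbour of $\ell$ in the direction of $o$, and let $T_\ell:=S_\ell\cap S_{\ell^-}$. Moving outwards from $o$, pairwise compatibility and Lemma 1 let us choose $D_\ell\in\mathcal D_\ell$ with
$$\operatorname{marg}_{T_\ell}D_\ell\subseteq\operatorname{marg}_{T_\ell}D_{\ell^-}.\tag{2}$$
If $K_{\ell^-}$ is binary, then (2) is an equality. Indeed, every $f$ in the right-hand side then has $\{f\}\in K_{\ell^-}$, and hence $\{f\}\in K_\ell$.

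Let $D:=\operatorname{posi}(\mathcal L_{>0}\cup D_1\cup\dots\cup D_m)$. To see that $D$ is coherent with $S_o$-marginal $D_o$, define $D'_o:=D_o$ and, moving outwards,
$$D'_\ell:=\operatorname{posi}(D_\ell\cup\operatorname{marg}_{T_\ell}D'_{\ell^-}).$$
By (2) and Lemma 2, these sets are coherent and pairwise compatible. By Theorem 1 they have a compatible joint. It includes $D$ and has $S_o$-marginal $D_o$, which proves the claim.

Construct one such $D$ for every pair $(o,D_o)$. Each of their $S_\ell$-marginals includes a member of $\mathcal D_\ell$, and every member of $\mathcal D_\ell$ occurs as such a marginal. So these finitely many sets represent a compatible joint. It remains to bound the height of each $D$.

By Lemma 3(ii), $D_\ell=D_{M_\ell}$ for a convex set $M_\ell$ of positive pmfs. Let $d(o):=0$. Let $d(\ell):=d(\ell^-)$ if $K_{\ell^-}$ is binary, and $d(\ell):=d(\ell^-)+1$ otherwise. Then $d(\ell)\le h-1$. For each $0\le j\le h-1$ we construct a joint pmf $p_j$ whose $S_\ell$-marginal $q_\ell$ satisfies
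$$q_\ell\in\operatorname{ri}M_\ell\ \text{ if }d(\ell)=j,\qquad q_\ell\in\operatorname{cl}M_\ell\ \text{ if }d(\ell)>j.\tag{3}$$
Here $\operatorname{ri}$ is the relative interior and $\operatorname{cl}$ the topological closure.

The indices with $d(\ell)\ge j$ form the whole chain if $j=0$. Otherwise they form at most two intervals, which lie on opposite sides of $o$ and so share no variable. In each interval, the index nearest to $o$ has $d(\ell)=j$. Choose any $q_\ell\in\operatorname{ri}M_\ell$ there, and continue outwards as follows.

- If $d(\ell)=j$, then (2) is an equality. By Lemma 3(i), the convex sets $\operatorname{marg}_{T_\ell}M_\ell$ and $\operatorname{marg}_{T_\ell}M_{\ell^-}$ have the same closure, and hence the same relative interior. Linear maps commute with relative interiors of convex sets [16, Theorem 6.6]. So some $q_\ell\in\operatorname{ri}M_\ell$ agrees with $q_{\ell^-}$ on $T_\ell$.
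- If $d(\ell)>j$, then (2), Lemma 3(i) and compactness give $\operatorname{marg}_{T_\ell}\operatorname{cl}M_{\ell^-}\subseteq\operatorname{marg}_{T_\ell}\operatorname{cl}M_\ell$. So some $q_\ell\in\operatorname{cl}M_\ell$ agrees with $q_{\ell^-}$ on $T_\ell$.

Glue these pmfs, and multiply by the uniform pmf on any remaining variables, to obtain $p_j$. The last one, $p_{h-1}$, is positive, because no index has $d(\ell)>h-1$.

By (3), a gamble in $D_\ell$ has non-negative $p_j$-expectation for $j<d(\ell)$ and positive $p_j$-expectation for $j=d(\ell)$. A gamble in $\mathcal L_{>0}$ has non-negative expectation at all levels and positive expectation at the last. So $D\subseteq\operatorname{Lex}(p_0,\dots,p_{h-1})$, and Lemma 4 applies. □

The bound $h$ is attained for all $m$ and $b$. This is trivial if $h=1$. Otherwise, use Theorem 2 with $h$ marginals and append $m-h$ maximality models on fresh variables.

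### 4.3. Beyond chains

Any two index sets form a chain, so for two marginals Theorem 3 gives height at most two. For three there is no constant bound. We need one more construction.

**Running example 2.** Let $A:=\gamma((0,1])\cup\{c\}$. Then $D_A\subseteq D_e$. Indeed, an affine function that is positive on $A$ is non-negative at $e$. If it vanished there, its $x$-coefficient would be non-negative because of the points $\gamma(t)$ with small $t$, and negative because of $c$.

Fix $n\geq1$, and let $U$ take values in $\{0,\dots,n\}$. For $t\in(0,1]$, let $u_t$ be the positive pmf with $u_t(k)=t^k/(n+1)$ for $1\le k\le n$. The gambles $g_0:=1$ and $g_k:=(n+1)\mathbb I_{\{k\}}$ have $u_t$-expectation $t^k$. For a three-valued $Y$, define on $(Y,U)$
$$\Lambda:=\{\gamma(t^{n+1})\otimes u_t:t\in(0,1]\}\cup\{c\otimes u_1\}.$$
Its $Y$-marginal is $A$.

Given $\lambda\ge1$, let $\kappa$ be the gamble on $Y$ corresponding to $-\lambda x+(2\lambda)^{2n+3}y$. Then $E_e(\kappa)=0$, and
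$$g_k(U)-\lambda g_{k+1}(U)+\kappa(Y)\in D_\Lambda\qquad\text{for }0\le k<n.\tag{4}$$
To verify this, note that the expectation under $c\otimes u_1$ is $1$. Under the other members of $\Lambda$ it is at least
$$t^k(1-2\lambda t)+(2\lambda)^{2n+3}t^{2n+2}.$$
This is positive if $2\lambda t\le1$. Otherwise its first term exceeds $-2\lambda$ and its second exceeds $2\lambda$.

**Theorem 4.** *For every $n\ge1$ there are three pairwise compatible Archimedean SoDGSes, each with a representation of at most three elements, whose index sets satisfy RIP and $\sum_\ell|\mathcal X_{S_\ell}|=36(n+2)$, such that every compatible joint has height at least $n+1$.*

**Proof.** Take three-valued variables $Y_2,Y_3$, two-valued variables $Z_2,Z_3$, and variables $U_2,U_3$ with values in $\{0,\dots,n\}$. Write $\beta:=\beta_{1/3}$ and $\beta':=\beta_{2/3}$. On $(Y_2,Y_3,Z_2,Z_3)$, let
$$K_1:=K(e\otimes e\otimes\beta\otimes\beta)\cap K(A\otimes e\otimes\beta\otimes\beta')\cap K(e\otimes A\otimes\beta'\otimes\beta).$$
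For $\{i,j\}=\{2,3\}$, define on $(Y_i,U_i,Y_j,Z_i)$
$$K_i:=K(\Lambda\otimes e\otimes\beta)\cap K(e\otimes u_1\otimes A\otimes\beta').$$
The possibility spaces have $36$, $18(n+1)$ and $18(n+1)$ elements. Since $S_2\cap S_3\subseteq S_1$, RIP holds.

On $(Y_i,Y_j,Z_i)$, both $K_1$ and $K_i$ marginalise to
$$K(A\otimes e\otimes\beta)\cap K(e\otimes A\otimes\beta').$$
The additional factor $K(e\otimes e\otimes\beta)$ coming from $K_1$ is redundant, because $D_A\subseteq D_e$. As the variables shared by $K_2$ and $K_3$ lie in $S_1$, the three models are pairwise compatible.

The set $F:=\{w_{1/2}(Z_2),w_{1/2}(Z_3)\}$ is missed by $e\otimes e\otimes\beta\otimes\beta$, so $F\notin K_1$. Any representation of a compatible joint therefore has a member $D$ disjoint from $F$. By Lemma 1, $D$ includes one of the two sets representing $K_i$. The second contains $w_{1/2}(Z_i)$, so $D$ includes $D_{\Lambda\otimes e\otimes\beta}$, for both $i=2$ and $i=3$.

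By (4) and $E_e(\kappa)=0$, the set $D$ then contains
$$g_k(U_i)-\lambda g_{k+1}(U_i)+\kappa(Y_i)-\kappa(Y_j)$$
for both values of $i$. When we add these two gambles, the terms in $\kappa$ cancel. With $G_k:=g_k(U_2)+g_k(U_3)\in D$, we obtain $G_0\gg G_1\gg\dots\gg G_n$. □

Linear growth is the most that can occur, even without RIP or Archimedeanity.

**Proposition 2.** *If coherent SoDGSes $K_1,\dots,K_m$ have a compatible joint, their smallest compatible joint has height at most $1+\sum_\ell|\mathcal X_{S_\ell}|$.*

**Proof.** By [4, Proposition 10], this joint is represented by coherent sets of the form $D=\operatorname{posi}(\mathcal L_{>0}\cup D_1\cup\dots\cup D_m)$ with $D_\ell\subseteq\mathcal L(\mathcal X_{S_\ell})$. Fix such a $D$, and let $V_0:=\sum_\ell\mathcal L(\mathcal X_{S_\ell})$.

As long as $D\cap V_j\ne\emptyset$, separation from $0$ gives a non-zero linear functional on $V_j$ that is non-negative on $D\cap V_j$. It is non-negative on the non-negative gambles in $V_j$. By Farkas' lemma, it is therefore the restriction of a positive multiple of $E_{p_{j+1}}$ for some pmf $p_{j+1}$. Let $V_{j+1}\subsetneq V_j$ be its kernel.

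This stops after $s\le\dim V_0$ steps, with $D\cap V_0\subseteq\operatorname{Lex}(p_1,\dots,p_s)$. Appending the uniform pmf gives a cone that includes $D$, and Lemma 4 applies. □

**Remark 1.** The lower bounds do not depend on probabilities approaching zero. Pass each variable independently through the invertible channel $p\mapsto\frac12(p+\text{uniform})$, so that all the pmfs become bounded away from zero. The adjoint of this map is a linear automorphism of $\mathcal L(\mathcal X_N)$ that preserves every $\mathcal L(\mathcal X_S)$, so pairwise compatibility is retained. The arguments for Theorems 2 and 4 transfer as well. They need only that $D$ is a convex cone without $0$ that includes the relevant sets $D_M$.

## 5. When an Archimedean joint exists

We now drop the assumption of a finite representation. Dąbrowska et al. prove that finite representations are unique up to non-minimal elements [4, Proposition 3], and ask for which other SoDGSes such uniqueness holds. A variant of that property is exactly what an Archimedean joint requires.

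**Definition 3** (Rigidity). A family of credal sets *covers* a set of pmfs if one of its members includes that set. An Archimedean SoDGS is *rigid* if all the families that generate it cover the same finite sets.

**Proposition 3.** *Pairwise compatible Archimedean SoDGSes whose index sets satisfy RIP have an Archimedean compatible joint in each of the following cases:*

(i) *their marginals on the sets $S_\ell\cap S_{\ell^\star}$ are all rigid;*

(ii) *each of them is generated by finitely many credal sets.*

**Proof.** Let $\mathcal P_\ell$ generate $K_\ell$, and take it finite in case (ii). Along each edge of the join tree, the marginals of the two families on the shared variables cover the same finite sets. This holds by definition in case (i), and by Lemmas 1 and 3(i) in case (ii).

Let $\mathcal P$ consist of the credal sets on $\mathcal X_N$ whose $S_\ell$-marginal is covered by $\mathcal P_\ell$ for every $\ell$. Consider an index $o$ and a non-empty gamble set $F\notin K_o$ on $\mathcal X_{S_o}$. Some member of $\mathcal P_o$ contains pmfs $q_{o,f}$, $f\in F$, with $E_{q_{o,f}}(f)\le0$.

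Moving outwards from $o$ in the join tree, we can choose pmfs $q_{\ell,f}$, $f\in F$, within a single member of $\mathcal P_\ell$, that agree with those chosen at the preceding index. Glue them for each $f$, and take the convex hull of the results. This gives a member of $\mathcal P$ that misses $F$.

So $\mathcal P$ is non-empty, and the SoDGS $K$ that it generates has $\operatorname{Marg}_{S_o}K\subseteq K_o$ for every $o$. The converse inclusions follow from the definition of $\mathcal P$. □

Case (ii) explains why the sets of pmfs in our lower bounds are not all closed. The condition in case (i) cannot be weakened.

**Theorem 5.** *Let $T=S_1\cap S_2$ be strictly included in $S_1$ and $S_2$, and let $K_0$ be an Archimedean SoDGS on $\mathcal X_T$. The following are equivalent:*

(i) *$K_0$ is rigid;*

(ii) *any two Archimedean SoDGSes on $\mathcal X_{S_1}$ and $\mathcal X_{S_2}$ with $T$-marginal $K_0$ have an Archimedean compatible joint.*

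**Proof.** Proposition 3 shows that (i) implies (ii). Suppose that (i) fails. Then there are families $\mathcal P_1$ and $\mathcal P_2$ generating $K_0$, and a polytope $P$ covered by $\mathcal P_1$ but not by $\mathcal P_2$. Adding $P$ to $\mathcal P_1$ does not change $K_0$, so assume that $P\in\mathcal P_1$.

There are at most continuum many credal sets on $\mathcal X_T$, so we can label them injectively with numbers $r(M)\in(0,1)$. Using the variable $U_i:=X_{S_i\setminus T}$, let $K_i$ be generated by
$$\mathcal P_i^+:=\{M\otimes\beta_{r(M)}:M\in\mathcal P_i\}.$$
Both $K_1$ and $K_2$ have $T$-marginal $K_0$.

We claim that $\mathcal P_i^+$ covers every credal set $W$ with $K_i\subseteq K(W)$. Let $r^-$ and $r^+$ be the least and greatest probabilities in $W$ of the distinguished value of $U_i$. For any $f\notin D_W$, the set $\{w_{r^-},-w_{r^+},f\}$ is missed by $W$, and hence by some $M\otimes\beta_{r(M)}\in\mathcal P_i^+$. This forces
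$$r(M)\le r^-\le r^+\le r(M).$$
So $M$ does not depend on $f$, and $D_{M\otimes\beta_{r(M)}}\subseteq D_W$. Lemma 3(i) gives the claim.

Let $F$ consist of $\pm w_{r(P)}(U_1)$ and one exposing gamble for each vertex of $P$. It is missed by $P\otimes\beta_{r(P)}$, so $F\notin K_1$. If there were an Archimedean compatible joint, some credal set $W$ in a generating family would miss $F$.

By the claim, $\operatorname{marg}_{S_1}W\subseteq M\otimes\beta_{r(M)}$ for some $M\in\mathcal P_1$. The gambles $\pm w_{r(P)}(U_1)$ force $M=P$, and the exposing gambles then force $\operatorname{marg}_TW=P$. Applying the claim to $\operatorname{marg}_{S_2}W$ shows that $\mathcal P_2$ covers $P$, a contradiction. □

The criterion can be made explicit for the usual models.

**Proposition 4.** *Consider an Archimedean SoDGS $K_0$ on $\mathcal X_T$.*

(i) *If $|\mathcal X_T|\le2$, then $K_0$ is rigid.*

(ii) *If $K_0$ is generated by singletons, as in E-admissibility, then it is rigid.*

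(iii) *If $K_0$ is generated by a finite antichain of credal sets $M_1,\dots,M_k$, then it is rigid if and only if every extreme point of every $M_j$ is exposed in $M_j$.*

**Proof.** In (i), the one-point case is trivial. With two points, credal sets are intervals. A finite set whose least and greatest probabilities are $r^-$ and $r^+$ is covered exactly when $\{w_{r^-},-w_{r^+}\}\notin K_0$.

For (ii), we adapt the uniqueness argument of [17]. A credal set with two points misses $\{1+f,1-f\}$ for a suitable $f$, whereas no singleton does. So every generating family consists of singletons. It contains $\{p\}$ exactly when $\{\pm(\mathbb I_{\{x\}}-p(x)):x\in\mathcal X_T\}\notin K_0$.

For (iii), let $\mathcal P$ generate $K_0$. By Lemmas 1 and 3(i), every member of $\mathcal P$ lies in some $M_j$. Suppose that all extreme points are exposed, and consider a finite subset of, say, $M_1$. It lies in the convex hull of finitely many extreme points of $M_1$. Let $F$ consist of exposing gambles for these points, and one gamble from $D_{M_j}\setminus D_{M_1}$ for each $j\ne1$. The latter exist by Lemma 3(i).

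Since $M_1$ misses $F$, so does some $W\in\mathcal P$. This $W$ can lie only in $M_1$, and therefore contains the chosen extreme points. Hence $\mathcal P$ covers the same finite sets as $\{M_1,\dots,M_k\}$.

Conversely, let $e$ be a non-exposed extreme point of, say, $M_1$. By Lemma 5(i), replacing $M_1$ with the polytopes whose vertices lie in $M_1\setminus\{e\}$ does not change $K_0$. None of these polytopes contains $e$. Choose $p_j\in M_1\setminus M_j$ for $j\neq1$. Then $\{e,p_2,\dots,p_k\}$ is covered by the old family but not by the new one. □

**Corollary 1.** *Suppose that $S_1,\dots,S_m$ satisfy RIP and that none of them includes another. The following are equivalent:*

(i) *$|\mathcal X_{S_i\cap S_j}|\le2$ for all $i\ne j$;*

(ii) *all pairwise compatible Archimedean SoDGSes on these index sets have an Archimedean compatible joint;*

(iii) *all pairwise compatible maximality models on these index sets have an Archimedean compatible joint.*

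**Proof.** Propositions 3 and 4(i) show that (i) implies (ii), and (iii) is a special case of (ii).

If (i) fails, RIP gives an $\ell$ such that $T:=S_\ell\cap S_{\ell^\star}$ has $|\mathcal X_T|\ge3$. An affine copy of $M_\circ$ among the positive pmfs on $\mathcal X_T$ has a non-exposed extreme point. Proposition 1 then gives maximality models on $S_\ell$ and $S_{\ell^\star}$ that agree on $T$ and have no Archimedean compatible joint.

Deleting the edge $\{\ell,\ell^\star\}$ splits the join tree into two parts that share exactly the variables in $T$. Extend each model to its part by multiplying its pmfs by a uniform pmf, and marginalise to the index sets in that part. The resulting maximality models are pairwise compatible, so (iii) fails. □

## 6. Conclusions

The coherent joint provided by [4, Theorem 7] cannot in general be replaced by an Archimedean one, nor by one of bounded height. For Archimedean marginals with a finite representation on a chain, the worst case is exactly $\min\{m,b+1\}$. For general index sets satisfying RIP, it is linear in the total size of the marginal possibility spaces, already for three marginals. A method that builds compatible joints from lexicographic probabilities must therefore allow the number of levels to grow with the problem.

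Two questions remain open. Two-valued shared variables always allow an Archimedean joint, and four-valued ones can force height $m$ on a chain. We do not know whether chains of three-valued variables can force unbounded height. We also do not know whether the height bound of Theorem 3 holds for Archimedean marginals without a finite representation.

## References

[1] N.N. Vorob'ev, Consistent families of measures and their extensions, Theory Probab. Appl. 7 (1962) 147–163.

[2] E. Miranda, M. Zaffalon, Compatibility, desirability, and the running intersection property, Artif. Intell. 283 (2020) 103274.

[3] A. Casanova, J. Kohlas, M. Zaffalon, Information algebras in the theory of imprecise probabilities, Int. J. Approx. Reason. 142 (2022) 383–416.

[4] J. Dąbrowska, A. Van Camp, E. Quaeghebeur, The marginal problem for sets of desirable gambles sets with a finite representation, Int. J. Approx. Reason. 199 (2026) 109799.

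[5] J. De Bock, Archimedean choice functions: an axiomatic foundation for imprecise decision making, 2020, arXiv:2002.05196.

[6] G. De Cooman, Coherent and Archimedean choice in general Banach spaces, Int. J. Approx. Reason. 140 (2022) 255–281.

[7] M.J. Schervish, T. Seidenfeld, J.B. Kadane, I. Levi, Extensions of expected utility theory and some limitations of pairwise comparisons, in: Proceedings of ISIPTA '03, 2003.

[8] F.G. Cozman, Evenly convex credal sets, Int. J. Approx. Reason. 103 (2018) 124–138.

[9] A. Van Camp, T. Seidenfeld, Exposing some points of interest about non-exposed points of desirability, Int. J. Approx. Reason. 144 (2022) 129–159.

[10] V. Klee, E. Maluta, C. Zanco, Basic properties of evenly convex sets, J. Convex Anal. 14 (2007) 137–148.

[11] L. Blume, A. Brandenburger, E. Dekel, Lexicographic probabilities and choice under uncertainty, Econometrica 59 (1991) 61–79.

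[12] A. Van Camp, G. De Cooman, E. Miranda, Lexicographic choice functions, Int. J. Approx. Reason. 92 (2018) 97–119.

[13] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[14] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[15] J. De Bock, G. De Cooman, Interpreting, axiomatising and representing coherent choice functions in terms of desirability, Proc. Mach. Learn. Res. 103 (2019) 125–134.

[16] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[17] T. Seidenfeld, M.J. Schervish, J.B. Kadane, Coherent choice functions under uncertainty, Synthese 172 (2010) 157–176.
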